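# On $K_i$-Covers in Minor-Closed Classes of Graphs

Claude

*Autonomous unpublished manuscript*

A $K_i$-cover of a graph is a set of $(i-1)$-cliques such that every $i$-clique contains one of them. Euler and Mahjoub showed that a minimum weight $K_3$-cover can be found in polynomial time in graphs not contractible to $K_5-e$. For every fixed $i\ge 3$ we classify all proper minor-closed classes in this respect. If the class omits a graph that can be made planar by deleting at most $i-3$ nodes, the problem is solvable in linear time and its polytope has an extended formulation of linear size. Otherwise the problem is NP-hard, and the largest extension complexity on $n$ nodes is $2^{\Theta(\sqrt n)}$. For graphs not contractible to $K_{i+2}-e$ we also give an explicit totally dual integral description of the polytope. For $i\ge4$ this description holds in no larger minor-closed class.

## 1. Introduction

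Fix an integer $i\ge3$. In a finite simple graph $G$, call a clique on $i$ nodes a *cell* and a clique on $i-1$ nodes a *ridge*. The ridges are the ground set of an independence system with one circuit for each cell, consisting of the $i$ ridges in that cell. The complements of the independent sets are the *$K_i$-covers* of Conforti, Corneil, and Mahjoub [6]. The associated *$K_i$-cover problem* reads as follows:

> Given weights on the ridges, find a set of ridges of least total weight such that every cell contains one of them.

We write $P_i(G)$ for the convex hull of the incidence vectors of the $K_i$-covers. For $i=3$, the substitution $x=\mathbf 1-y$ turns it into the triangle-free subgraph polytope.

The problem is NP-hard for every $i$, and polynomial in chordal graphs of bounded clique number (cf. [6]). Euler and Mahjoub [8] combined their composition of independence systems with a decomposition theorem of Wagner to treat graphs not contractible to $K_5-e$, that is, graphs with no such minor. They proved that there the trivial, triangle, and odd wheel inequalities describe $P_3(G)$, and deduced a polynomial algorithm. They left open whether this system is totally dual integral (TDI). Mahjoub [12] proved that it is for a subclass, and obtained the unweighted min-max relation for the whole class. Chen, Diao, Hu, and Tang [5] characterized the planar graphs in which the triangle and nonnegativity constraints alone are TDI.

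What takes the place of $K_5-e$ for larger $i$? More generally, which excluded minors make the $K_i$-cover problem easy? For $i=3$ the second question can be answered from the literature. Excluding a planar graph bounds the treewidth [13], while the problem is NP-hard in planar graphs (cf. Brügmann, Komusiewicz, and Moser [4]). For $i\ge 4$ neither question appears to have been considered, and no analogue of Wagner's theorem is available for general $i$.

Call a graph *$k$-apex* if it can be made planar by deleting at most $k$ nodes. Our main result, Theorem (4.2), says that a proper minor-closed class is easy if it omits some $(i-3)$-apex graph, and hard otherwise. This holds for computation and also, without any complexity assumption, for the size of linear programming formulations. When $i\ge4$, an easy class may have unbounded treewidth. We show that the treewidth is nevertheless bounded on each part of the graph in which the cells are linked through ridges.

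The graph $K_{i+2}-e$ is $(i-3)$-apex, whereas $K_{i+2}$ is not. For graphs not contractible to $K_{i+2}-e$ we describe $P_i(G)$ by a TDI system in the original variables. The case $i=3$ answers the question left open in [8].

The treewidth bound is proved in Section 2, and the hard instances are constructed in Section 3. Section 4 combines the two. Section 5 deals with $K_{i+2}-e$ and is independent of Sections 2–4. An extension to covers by smaller cliques is given at the end.

## 2. Chains of Cliques in Graphs with an Excluded Minor

A *chain* is a sequence of cells in which consecutive cells share a ridge. Being joined by a chain is an equivalence relation on cells, and we call its classes *clusters*. For a cluster $\mathscr K$, let $G_{\mathscr K}$ be the subgraph induced by the union of its cells.

We need some terminology from graph minor theory. A *wall of height* $10$ is a subdivision of the hexagonal grid with ten rows of ten bricks. It has disjoint horizontal paths $L_0,\dots,L_{10}$ and disjoint vertical (zigzag) paths $M_0,\dots,M_{10}$, and each $L_a\cap M_b$ is a path. Its outer cycle is the *perimeter*, on which the four *corners* $c_1,\dots,c_4$ lie in this cyclic order.

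Let $W$ be a wall in a graph $D$. After deleting the perimeter from $D$, the rest of $W$ lies in one component. The subgraph of $D$ induced by this component and the perimeter is the *compass* of $W$. The wall is *flat* if its compass does not contain two disjoint paths, one joining $c_1$ to $c_3$ and the other joining $c_2$ to $c_4$.

We use the flat wall theorem of Robertson and Seymour [14], with the bound on the number of deleted nodes due to Giannopoulou and Thilikos [10]. Only the following part of their theorem is needed.

**Theorem (2.1)** [10]. *Let $H$ be a nonplanar $k$-apex graph. There is a number $t$ such that every graph $D$ with no $H$ minor and with treewidth greater than $t$ has a set $Z$ of at most $k-1$ nodes for which $D-Z$ contains a flat wall of height $10$.*

For the next two lemmas, let $W$ be a flat wall of height $10$ in some graph, and let $B$ be its compass. Put $N=L_5\cap M_5$. For $s=1,\dots,4$, let $O_s$ be the cycle contained in $L_s\cup L_{10-s}\cup M_s\cup M_{10-s}$. These four cycles are disjoint and surround $N$.

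Deleting $N$ from $L_5\cup M_5$ leaves four paths. Follow each of them away from $N$ until it first meets the perimeter, and continue clockwise along the perimeter to the next corner. This gives disjoint *arms* $A_1,\dots,A_4$, where $A_j$ ends in $c_j$. Each arm meets each $O_s$ in a path.

**Lemma (2.2).** *Every path in $B$ from $N$ to the perimeter meets each of $O_1,\dots,O_4$.*

*Proof.* Suppose that such a path avoids $O_s$. Deleting $O_s$ splits each arm $A_j$ into an inner part and an outer part $A_j'$ containing $c_j$. Let $I$ be the connected subgraph induced by $N$ and the four inner parts.

By assumption, $B-V(O_s)$ contains a path from $I$ to $A_1'\cup\dots\cup A_4'$. Take a shortest one, $P$. It meets only one of the outer parts, say $A'_1$. The nodes of
$$A_1'\cup P\cup I\cup A_3\qquad\text{and of}\qquad A_2'\cup\bigl(O_s-V(A_3)\bigr)\cup A_4'$$
induce two disjoint connected subgraphs of $B$. The first contains $c_1,c_3$ and the second contains $c_2,c_4$. This contradicts flatness. ∎

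**Lemma (2.3).** *There is no sequence of cliques $Q_0,\dots,Q_m$ such that $Q_0$ meets $N$, $Q_m$ meets the perimeter, and $|Q_{j-1}\cap Q_j|\ge3$ for $j=1,\dots,m$.*

*Proof.* Take such a sequence with $m$ minimum, so that only $Q_m$ meets the perimeter. Put $U_j=Q_0\cup\dots\cup Q_j$. The nodes of $U_m$ off the perimeter induce a connected subgraph meeting $N$. Hence $U_m\subseteq V(B)$.

For $X\subseteq V(B)$, let $\rho(X)$ be the largest number of disjoint paths in $B$ from $\{c_1,\dots,c_4\}$ to $X$. This is the rank function of a gammoid, so it is submodular. Every clique $Q$ of $B$ has the following two properties.

(i) $\rho(Q)\le3$. Otherwise four disjoint paths from the corners to $Q$, together with two edges inside $Q$, would contradict flatness.

(ii) $\rho(Y)=\rho(Q)$ whenever $Y\subseteq Q$ and $|Y|\ge3$. To see this, take $\rho(Q)$ disjoint paths from the corners that meet $Q$ only in their last nodes. By (i), those ending outside $Y$ can be extended by one edge each to distinct unused nodes of $Y$.

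Submodularity and (ii) give
$$\rho(U_j)\le\rho(U_{j-1})+\rho(Q_j)-\rho(U_{j-1}\cap Q_j)=\rho(U_{j-1}).$$
Therefore $\rho(U_m)\le\rho(Q_0)\le 3$. By Menger's theorem, some set $S$ of at most three nodes meets every path of $B$ from $U_m$ to a corner.

Choose a cycle $O_s$ and an arm $A_j$ that both avoid $S$. The set $U_m$ induces a connected subgraph meeting $N$ and the perimeter, so it meets $O_s$ by Lemma (2.2). Then $O_s\cup A_j$ contains a path from $U_m$ to $c_j$ avoiding $S$, a contradiction. ∎

**Theorem (2.4).** *Let $H$ be an $(i-3)$-apex graph. There is a number $t$ such that, for every graph $G$ with no $H$ minor and every cluster $\mathscr K$ of $G$, the treewidth of $G_{\mathscr K}$ is at most $t$.*

*Proof.* If $H$ is planar, then $G$ itself has bounded treewidth [13]. Otherwise take $t$ from Theorem (2.1) with $k=i-3$, and suppose that $G_{\mathscr K}$ has larger treewidth. We obtain a flat wall of height $10$ in $G_{\mathscr K}-Z$, where $|Z|\le i-4$.

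Every node of this wall lies in a cell of $\mathscr K$. Hence there is a chain in $\mathscr K$ from a cell meeting $N$ to a cell meeting the perimeter. Remove $Z$ from each of its cells. Consecutive cliques of the resulting sequence share at least $(i-1)-(i-4)=3$ nodes, contrary to Lemma (2.3). ∎

Write $K_k\vee F$ for the graph obtained from $F$ by adding a $k$-clique and joining it to all nodes of $F$. If $F$ is a grid with one diagonal added in every square, then $K_{i-3}\vee F$ is $(i-3)$-apex and is spanned by a single cluster. Since all its minors are $(i-3)$-apex, Theorem (2.4) fails for every other $H$.

## 3. Encoding Vertex Covers by $K_i$-Covers

As in [4], we start from vertex covers in planar graphs of degree at most three, and replace each node by a gadget with three distinguished edges. We need two further properties: the resulting planar graph must contain no $K_4$, and the reduction must be realized on a face of the polytope. We therefore give a construction in full.

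Let $J=[V,E]$ be a plane graph of maximum degree at most three.

For each node of $J$ take a *gadget*. It consists of a wheel with hub $o$ and rim $v_1v_2v_3v_4v_5$, and a further node $u$ adjacent to $v_1$ and $v_5$. Put
$$f_j=ov_j\quad(j=1,\dots,5),\qquad a=v_1v_5,\qquad g=uv_1 .$$
Draw $v_2,v_3,v_4$ inside the triangle $ov_1v_5$ and $u$ outside it. The edges $f_1,g,f_5$ then lie on the outer cycle. We call them the *ports*.

For each edge of $J$ take a *strip*. It has nodes $s_1,\dots,s_7$, two of which are adjacent when their indices differ by $1$ or $2$. Put $h_j=s_{j+1}s_{j+2}$ for $j=1,\dots,4$. Identify $s_1s_2$ with a port $p$ of the gadget at one end of the edge, and $s_6s_7$ with a port $q$ of the gadget at the other end. Use each port at most once and follow the embedding of $J$, so that the resulting graph $F$ is planar.

Every clique of $F$ lies in one gadget or one strip. In particular, $F$ contains no $K_4$. Call the edges $f_j,a,g,h_j$ *special*. Every other edge lies in exactly one triangle. The triangles of a gadget and of a strip have the following sets of special edges:
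$$\{f_1,f_2\},\ \{f_2,f_3\},\ \{f_3,f_4\},\ \{f_4,f_5\},\ \{a,f_1,f_5\},\ \{a,g\};\tag{3.1}$$
$$\{p,h_1\},\ \{h_1,h_2\},\ \{h_2,h_3\},\ \{h_3,h_4\},\ \{h_4,q\}.\tag{3.2}$$

Finally put $G(J)=K_{i-3}\vee F$. This graph is $(i-3)$-apex and has $O(|V|)$ nodes.

**Lemma (3.3).** *Let $\tau(J)$ be the least size of a vertex cover of $J$. The least size of a $K_i$-cover of $G(J)$ is $3|V|+2|E|+\tau(J)$. Moreover, the vertex cover polytope of $J$ is a projection of a face of $P_i(G(J))$.*

*Proof.* Let $Z$ be the added clique. As $F$ has no $K_4$, the cells are the sets $Z\cup T$ with $T$ a triangle of $F$. Identify each special edge $e$ with the ridge $Z\cup e$. Every other ridge lies in at most one cell, and every cell contains a special ridge. So some minimum cover uses special ridges only. A set of special ridges is a cover exactly when it meets all sets (3.1) and (3.2).

In a gadget such a cover has at least three elements, because $\{f_1,f_2\}$, $\{f_3,f_4\}$, and $\{a,g\}$ are disjoint. If it contains a port, it has at least four. Indeed, if it contains $f_1$, it must still meet $\{f_2,f_3\}$, $\{f_4,f_5\}$, and $\{a,g\}$. The case of $f_5$ is symmetric. If it contains $g$ but neither $f_1$ nor $f_5$, it contains $a$, $f_2$, and $f_4$. The two bounds are attained by
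$$\{a,f_2,f_4\}\qquad\text{and}\qquad\{f_1,f_3,f_5,g\},\tag{3.4}$$
and the second of these sets contains all three ports.

In a strip, the least number of edges $h_j$ needed is two if $p$ or $q$ is in the cover, and three otherwise.

Let $X$ be the set of nodes of $J$ whose gadget has a port in the cover, and let $d$ be the number of edges of $J$ with no end in $X$. The cover has at least $3|V|+2|E|+|X|+d$ elements, and $|X|+d\ge\tau(J)$. Equality is reached by using the second set of (3.4) on a minimum vertex cover and the first set elsewhere.

For the second assertion, consider the face of $P_i(G(J))$ on which all nonspecial coordinates vanish and on which, in every gadget and strip,
$$y_{f_j}+y_{f_{j+1}}=1\ \ (j=1,\dots,4),\qquad y_a+y_g=1,\qquad y_{h_1}+y_{h_2}=y_{h_3}+y_{h_4}=1 .$$
On this face $y_{f_1}=y_{f_5}$, so by (3.1) its vertices satisfy $y_a+y_{f_1}\ge1$. Requiring equality here in every gadget gives a smaller face. At its vertices each gadget carries one of the sets (3.4). A choice of these sets extends to the strips if and only if the nodes carrying the second set form a vertex cover. Projecting onto the coordinates $y_g$ completes the proof. ∎

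The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope having $P$ as an affine image. It does not increase on passing to a face or an affine image.

The *correlation polytope* of a graph is the convex hull of the $0,1$ vectors $z$, indexed by its nodes and edges, that satisfy $z_{uv}=z_uz_v$ for each edge $uv$. Aboulker, Fiorini, Huynh, Macchia, and Seif [1] proved that for the $m\times m$ grid its extension complexity is $2^{\Omega(m)}$. Standard gadgets transfer this bound to vertex covers.

**Lemma (3.5).** *There are planar graphs $J_m$ of maximum degree at most three, with $O(m^2)$ nodes, whose vertex cover polytopes have extension complexity $2^{\Omega(m)}$.*

*Proof.* We use the affinely equivalent stable set polytope. Replace each edge $uv$ of the $m\times m$ grid by two paths $uu'sv'v$ and $upqv$ with new inner nodes, and add the edges $ps$ and $qs$. The graph remains planar. Consider the face on which
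$$z_u+z_{u'}=z_v+z_{v'}=z_p+z_q+z_s=1$$
for every replaced edge. Every $0,1$ vector on the grid nodes extends to a vertex of this face, and every vertex of the face has $z_s=z_uz_v$. So the face projects onto the correlation polytope of the grid.

Now replace each node of degree $d\ge4$ by a path on $2d-1$ nodes. Attach its $d$ edges, in their cyclic order, to the nodes in odd positions. The new graph $J_m$ is planar and has maximum degree at most three. The face of its stable set polytope on which the edge inequalities of these paths are tight is affinely equivalent to the previous stable set polytope. ∎

## 4. Solving the $K_i$-Cover Problem in a Minor-Closed Class

Let $\Gamma(G)$ be the graph whose nodes are the ridges of $G$, two ridges being adjacent if they lie in a common cell. This is the constraint graph of the $K_i$-cover problem. Suppose it has $r$ nodes and treewidth $k$. A theorem of Kolman and Koutecký [11] on constraint systems of bounded treewidth gives
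$$\operatorname{xc}(P_i(G))\le 2^{O(k+1)}\,r.\tag{4.1}$$
If $k$ is bounded, a tree decomposition can be found in linear time [3], and dynamic programming then solves the weighted problem in linear time. Arithmetic operations are counted at unit cost.

A minor-closed class is *proper* if it omits some graph. The members of such a class have bounded degeneracy. Hence a member with $n$ nodes has $O(n)$ cliques, and these can be listed in linear time. Moreover, its treewidth is $O(\sqrt n)$ (cf. [2]).

**Theorem (4.2).** *Let $i\ge3$ be fixed and let $\mathscr G$ be a proper minor-closed class. Let $\xi(n)$ be the largest value of $\operatorname{xc}(P_i(G))$ over the graphs $G\in\mathscr G$ with at most $n$ nodes.*

(a) *If some $(i-3)$-apex graph is not in $\mathscr G$, then the $K_i$-cover problem is solvable in linear time in $\mathscr G$, and $\xi(n)=O(n)$.*

(b) *Otherwise the problem is NP-hard in $\mathscr G$, even with unit weights, and $\xi(n)=2^{\Theta(\sqrt n)}$.*

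*Proof.* In a tree decomposition of a graph $D$, the bags containing a given clique form a nonempty subtree. So if each bag is replaced by the set of ridges it contains, we obtain a tree decomposition of $\Gamma(D)$.

(a) All cells containing a given ridge belong to one cluster. Thus each component of $\Gamma(G)$ is an isolated node or a subgraph of $\Gamma(G_{\mathscr K})$ for some cluster $\mathscr K$. By Theorem (2.4), $\Gamma(G)$ has a tree decomposition with bags of size at most $2^{t+1}$, where $t$ does not depend on $G$. Since $\Gamma(G)$ has $O(n)$ nodes, both assertions follow.

(b) The class contains all graphs $G(J)$ of Section 3. Vertex cover is NP-hard in planar graphs of maximum degree three [9], so Lemma (3.3) gives NP-hardness. Lemmas (3.3) and (3.5) give $\xi(n)\ge2^{\Omega(\sqrt n)}$.

For the upper bound, take a tree decomposition of $G\in\mathscr G$ with bags of size $O(\sqrt n)$. Each bag induces a member of $\mathscr G$ and therefore contains $O(\sqrt n)$ ridges. So $\Gamma(G)$ has treewidth $O(\sqrt n)$, and (4.1) applies. ∎

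**Corollary (4.3).** *Suppose $\mathrm P\ne\mathrm{NP}$. For fixed $i\ge3$ and fixed $H$, the $K_i$-cover problem is polynomially solvable in graphs not contractible to $H$ if and only if $H$ is $(i-3)$-apex.*

For example, the problem is polynomial when $K_{i+2}-e$ is excluded and NP-hard when only $K_{i+2}$ is excluded. It is also polynomial when $K_{i-1,m}$ is excluded, for any fixed $m$.

## 5. On the $K_i$-Cover Polytope of Graphs Not Contractible to $K_{i+2}-e$

From now on a *wheel* is a graph $K_{i-2}\vee C_m$, where the *rim* $C_m$ is a cycle of length $m\ge3$. For $m=3$ this is $K_{i+1}$. For $m\ge4$ it has one cell for each edge of the rim. In both cases every ridge lies in at most two cells of the wheel.

For a set $U$ of cells, let $\partial U$ be the set of ridges contained in some member of $U$. Call $U$ *admissible* if it is

(i) a single cell,

(ii) the set of all cells of an induced wheel with odd $m\ge5$, or

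(iii) a set of an odd number of cells lying in a common $K_{i+1}$.

A ridge lies in at most two members of an admissible set. Hence the following system is valid for $P_i(G)$:
$$y(\partial U)\ge\frac{|U|+1}2\quad(U\text{ admissible}),\qquad 0\le y_R\le1\quad(R\text{ a ridge}).\tag{5.1}$$
For $i=3$ and $x=\mathbf 1-y$ these are triangle, odd wheel, and trivial inequalities, as in [6, 8].

A *ring* is a cycle in the bipartite incidence graph of cells and ridges. Thus it consists of distinct cells $Q_1,\dots,Q_m$ and distinct ridges $R_j=Q_j\cap Q_{j+1}$, with indices modulo $m\ge3$.

The union of the cells of a ring induces an $i$-connected graph. Indeed, a set of at most $i-1$ nodes contains no $Q_j$ and at most one $R_j$, so deleting it leaves the union connected.

**Lemma (5.2).** *An $i$-connected graph $D$ that contains a ring and is not contractible to $K_{i+2}-e$ is a wheel.*

*Proof.* If $D$ has $i+1$ nodes, it is $K_{i+1}$. Assume that it has more.

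**Claim.** *If a ridge $R$ lies in two cells $R\cup\{a\}$ and $R\cup\{b\}$, then $a$ and $b$ are nonadjacent, and some node of $R$ has all its neighbours in $X=R\cup\{a,b\}$.*

Let $L$ be a component of $D-X$. By $i$-connectivity, it has at least $i$ neighbours among the $i+1$ nodes of $X$. If $a$ and $b$ were adjacent, or if $L$ were adjacent to all of $X$, contracting $L$ would produce $K_{i+2}-e$. So $a$ and $b$ are nonadjacent, and $L$ misses exactly one node of $X$.

Suppose that $L$ misses $b$. Then $D-(R\cup\{a\})$ has at least two components. Each is adjacent to all of the cell $R\cup\{a\}$, and contracting two of them produces $K_{i+2}-e$. The same argument applies to $a$. Hence $L$ misses a node of $R$.

If $D-X$ had a second component, it too would be adjacent to both $a$ and $b$. Contracting it into $a$ would create the edge $ab$, and contracting $L$ would again produce $K_{i+2}-e$. So $L$ is the only component, and the claim follows.

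Now take a ring. For each $j$, choose a node $r_j\in R_j$ all of whose neighbours lie in $Q_j\cup Q_{j+1}$. Fix $j$ and write $Q_j=R_j\cup\{a\}$ and $Q_{j+2}=R_{j+1}\cup\{c\}$.

The node of $Q_{j+1}\setminus R_j$ lies in $R_{j+1}$, so it is adjacent to $c$. By the claim it is not adjacent to $a$. Hence $a\ne c$, and so $c\notin Q_j\cup Q_{j+1}$. It follows that $r_j$ is not adjacent to $c$, and therefore $r_j\notin R_{j+1}$. Symmetrically, $r_{j+1}\notin R_j$. Consequently
$$R_j\setminus\{r_j\}=R_j\cap R_{j+1}=R_{j+1}\setminus\{r_{j+1}\}.$$

This set $Z$ of $i-2$ nodes is thus independent of $j$. The $r_j$ are distinct because the $R_j$ are, and the neighbours of $r_j$ are exactly the nodes of $Z\cup\{r_{j-1},r_{j+1}\}$. So the $r_j$ induce a cycle which is a component of $D-Z$. Since $D-Z$ is connected, $D$ is a wheel. ∎

Let $G$ be a graph not contractible to $K_{i+2}-e$. By Lemma (5.2), every ring of $G$ lies in an induced wheel.

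Two induced wheels with a common cell coincide. To see this, note that their union induces an $i$-connected graph containing a ring, which is therefore a wheel. Every $i$-connected subgraph of a wheel is spanning, since it contains a rim node and rim nodes have degree $i$.

We can therefore partition the cells of $G$ into *blocks*. A block is either the set of cells of an induced wheel, or a single cell lying in no induced wheel.

**Lemma (5.3).** *The blocks can be ordered as $\mathscr B_1,\dots,\mathscr B_k$ so that, for every $j$, at most one ridge belongs to both $\partial\mathscr B_j$ and $\partial(\mathscr B_1\cup\dots\cup\mathscr B_{j-1})$.*

*Proof.* Let $I$ be the incidence graph of cells and ridges. For a block $\mathscr B$, let $I_{\mathscr B}$ be the subgraph formed by the edges at the cells of $\mathscr B$. These subgraphs are connected and partition the edges of $I$. Each cycle of $I$ lies in one of them.

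Form a bipartite graph by joining each block $\mathscr B$ to the ridges in $\partial\mathscr B$. Suppose it has a cycle through $\mathscr B$. Then two distinct nodes of $I_{\mathscr B}$ are joined by a path of $I$ using no edge of $I_{\mathscr B}$. A shortest such path, together with a path in $I_{\mathscr B}$, forms a cycle of $I$ that lies in none of the subgraphs. This is impossible, so the bipartite graph is a forest.

Root each of its nontrivial trees at a block, and order the blocks by their distance from the root. ∎

We use the following min-max theorem for edge covers (cf. Schrijver [15, Chapter 27]). Consider a graph without isolated nodes, with nonnegative integer edge weights. The least weight of an edge cover equals the largest value of $\sum z_U(|U|+1)/2$. Here $U$ ranges over the node sets of odd size, the $z_U$ are nonnegative integers, and for each edge the sum of $z_U$ over the sets meeting it is at most its weight.

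To combine the blocks we split the weight of a shared ridge, in the manner of [8, Section 4].

**Theorem (5.4).** *Let $i\ge3$ and let $G$ be a graph not contractible to $K_{i+2}-e$. Then the system (5.1) is TDI and describes $P_i(G)$.*

*Proof.* First let $w$ be a nonnegative integer weight vector. A *packing* assigns nonnegative integers $z_U$ to the admissible sets so that $\sum_{U:R\in\partial U}z_U\le w_R$ for each ridge $R$. Its *value* is $\sum z_U(|U|+1)/2$, which is at most the weight of any cover of the cells involved.

We show by induction on $j$ that $\mathscr B_1\cup\dots\cup\mathscr B_j$ has a cover whose weight equals the value of a packing of its admissible subsets.

*A single block.* Form a graph whose nodes are the cells of the block. Represent a ridge lying in two of these cells by an edge between them. Represent a ridge lying in just one by an edge from that cell to a new node, and attach a further pendant edge of weight $0$ to the new node. The least weight of an edge cover is then the least weight of a cover of the block.

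Apply the edge cover theorem. The edges of weight $0$ force $z_U=0$ for every set containing an added node. If the block is a single cell or comes from $K_{i+1}$, all remaining odd sets are admissible.

In a wheel with $m\ge4$, a proper subset $U$ of the cells induces a union of paths in the graph just constructed. If $|U|$ is odd, then $U$ contains $(|U|+1)/2$ cells no two of which share a ridge. Replacing $U$ by these single cells preserves feasibility and value. This gives the required packing.

*Adding a block.* Put $\mathscr A=\mathscr B_1\cup\dots\cup\mathscr B_{j-1}$ and $\mathscr B=\mathscr B_j$. If $\partial\mathscr A$ and $\partial\mathscr B$ are disjoint, take the union of the two covers and the sum of the two packings. Otherwise, by Lemma (5.3), they share exactly one ridge $R$.

Let $\beta_0$ be the least weight of a cover of $\mathscr B$ avoiding $R$. Let $\beta_1\le\beta_0$ be the least weight of a cover of $\mathscr B$ when $R$ is given weight $0$. Give $R$ the weight
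$$w''=\min\{w_R,\ \beta_0-\beta_1\}\ \text{ in }\mathscr B,\qquad w'=w_R-w''\ \text{ in }\mathscr A .$$

With these weights $\mathscr B$ has an optimal cover containing $R$. If $w'>0$, it also has an optimal cover avoiding $R$. If $w'=0$, then $\mathscr A$ has an optimal cover containing $R$. In either case there are optimal covers of $\mathscr A$ and $\mathscr B$ that agree on $R$. The $w$-weight of their union is the sum of the two optima. The sum of the two optimal packings is feasible for $w$ and has the same value. This completes the induction.

Now let $w$ be an arbitrary integer vector. Use the dual multiplier $-w_R$ on the constraint $y_R\le1$ whenever $w_R<0$, and take an optimal packing for the nonnegative part of $w$. Adding the ridges of negative weight to the corresponding cover shows that this integral dual solution is optimal.

Thus (5.1) is TDI. By the theorem of Edmonds and Giles [7] it defines an integral polytope, and its integral points are the incidence vectors of the $K_i$-covers. ∎

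For $i\ge4$ the excluded minor is forced by the description.

**Theorem (5.5).** *Let $i\ge4$ and let $\mathscr G$ be a minor-closed class. The system (5.1) describes $P_i(G)$ for all $G\in\mathscr G$ if and only if $K_{i+2}-e\notin\mathscr G$.*

*Proof.* By Theorem (5.4), it suffices to show that (5.1) does not describe $P_i(K_{i+2}-e)$. Let this graph consist of the cell $Q=\{1,\dots,i\}$ and two nonadjacent nodes $a,b$. Its ridges are
$$R_v=Q\setminus\{v\},\qquad A_{uv}=(Q\setminus\{u,v\})\cup\{a\},\qquad B_{uv}=(Q\setminus\{u,v\})\cup\{b\}.$$
Define $y$ to be

- $1/3$ on $R_1,\dots,R_4$;
- $2/3$ on $A_{12}$ and $B_{34}$;
- $1$ on $A_{3v}$ for $v\ge4$, and on $B_{1v}$ for $v=2$ and for $v\ge5$;
- $0$ elsewhere.

On the ridges of $Q\cup\{a\}$, the vector $y$ is the average of three covers of that clique. They are obtained by adding all $A_{3v}$ with $v\ge4$ to
$$\{R_1,R_2\},\qquad\{R_3,A_{12}\},\qquad\{R_4,A_{12}\}.$$
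The symmetric statement holds for $Q\cup\{b\}$. Every admissible set lies in one of these two cliques, so $y$ satisfies (5.1).

On the other hand, a cover contained in the support of $y$ meets each of
$$\{R_1,A_{12}\},\quad\{R_2,A_{12}\},\quad\{R_3,B_{34}\},\quad\{R_4,B_{34}\},\quad\{R_1,R_2,R_3,R_4\}.$$
It therefore contains at least three of these six ridges. The sum of $y$ over them is only $8/3$. Hence $y$ is not a convex combination of covers. ∎

## 6. Final Remarks

One may also cover the $i$-cliques by $j$-cliques, for fixed $2\le j<i$. Form the clusters of $(j+1)$-cliques. All $(j+1)$-cliques inside a given $i$-clique belong to one cluster. So the proof of Theorem (4.2)(a) applies to every minor-closed class that omits a $(j-2)$-apex graph.

Conversely, suppose that a class contains $K_i$ and all $(j-2)$-apex graphs, and is closed under gluing two graphs along a clique. In the graph $K_{j-2}\vee F$ of Section 3, complete each $(j+1)$-clique to an $i$-clique with new nodes. Every new $j$-clique lies in only one $i$-clique, so Lemma (3.3) carries over and the problem is NP-hard.

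Thus, assuming $\mathrm P\ne\mathrm{NP}$, the polynomial cases are determined for all these problems in minor-closed classes that are closed under such gluing. For $j<i-1$ we do not know the classification without this hypothesis.

Finally, the example in Theorem (5.5) needs four ridges in the central cell and does not apply to $i=3$. We have not determined the largest minor-closed class in which the trivial, triangle, and odd wheel inequalities describe $P_3(G)$.

## References

1. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif, Extension complexity of the correlation polytope, *Oper. Res. Lett.* **47** (2019), 47–51.
2. N. Alon, P. Seymour, and R. Thomas, A separator theorem for nonplanar graphs, *J. Amer. Math. Soc.* **3** (1990), 801–808.
3. H. L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM J. Comput.* **25** (1996), 1305–1317.
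4. D. Brügmann, C. Komusiewicz, and H. Moser, On generating triangle-free graphs, *Electron. Notes Discrete Math.* **32** (2009), 51–58.
5. X. Chen, Z. Diao, X. Hu, and Z. Tang, Total dual integrality of triangle covering, *in* "Combinatorial Optimization and Applications (COCOA 2016)," Lecture Notes in Computer Science, Springer, 2016.
6. M. Conforti, D. G. Corneil, and A. R. Mahjoub, $K_i$-covers. I. Complexity and polytopes, *Discrete Math.* **58** (1986), 121–142.
7. J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.
8. R. Euler and A. R. Mahjoub, On a composition of independence systems by circuit identification, *J. Combin. Theory Ser. B* **53** (1991), 235–259.
9. M. R. Garey and D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, *SIAM J. Appl. Math.* **32** (1977), 826–834.
10. A. C. Giannopoulou and D. M. Thilikos, Optimizing the graph minors weak structure theorem, *SIAM J. Discrete Math.* **27** (2013), 1209–1227.
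11. P. Kolman and M. Koutecký, Extended formulation for CSP that is compact for instances of bounded treewidth, *Electron. J. Combin.* **22** (2015), Paper 4.30.
12. A. R. Mahjoub, A min-max relation for $K_3$-covers in graphs noncontractible to $K_5\setminus e$, *Discrete Appl. Math.* **62** (1995), 209–219.
13. N. Robertson and P. D. Seymour, Graph minors. V. Excluding a planar graph, *J. Combin. Theory Ser. B* **41** (1986), 92–114.
14. N. Robertson and P. D. Seymour, Graph minors. XIII. The disjoint paths problem, *J. Combin. Theory Ser. B* **63** (1995), 65–110.
15. A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.
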